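# COMPLEXITY BOUNDS FOR CONVEX MINIMIZATION WITH A GRADIENT THAT IS LIPSCHITZ ONLY ON THE CONSTRAINT SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid viscosity algorithm of Ceng, Plubtieng, Wong and Yao minimizes, among other tasks, a convex function that is given only on the constraint set $C$ and has an $L$-Lipschitz gradient there. We ask how well a deterministic method can do this with $N$ evaluations of the function and its gradient at points of $C$, starting within distance $R$ of a minimizer. For every large $N$ we construct a polytope, of dimension growing with $N$, on which every such method has worst-case error at least $1.17\,LR^2/N^2$. For functions that are convex and $L$-smooth on the whole space, the optimal dimension-free error is $(1+o(1))LR^2/N^2$. The two classes therefore have different leading constants, which answers part of a question of Drori. We also give a projection method with error at most $(1.319+o(1))LR^2/N^2$ on every closed convex subset of a Hilbert space, improving the classical constant $2$. The exact constant remains open.

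*Mathematics Subject Classification.* 90C25, 90C60, 47H05, 49M37.

*Key words and phrases.* Convex minimization problem, gradient-projection algorithm, oracle complexity, lower bound, accelerated method.

## 1. Introduction

In what follows $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the nearest-point mapping onto $C$. We write $\mathcal F_L(C)$ for the class of convex functions $f:C\to\mathbf R$ that are Fréchet differentiable relative to $C$ and satisfy
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\quad\forall x,y\in C.$$
If $C$ has empty interior, the mapping $\nabla f$ is part of the data. With $\ell_x(y):=f(x)+\langle\nabla f(x),y-x\rangle$, each such function satisfies
$$\ell_x(y)\le f(y)\le \ell_x(y)+\frac L2\|y-x\|^2,\quad\forall x,y\in C.\tag{1.1}$$
The convex minimization problem (CMP) is to minimize $f$ over $C$. Its optimal value is denoted by $f^*$.

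In 2015, Ceng, Plubtieng, Wong and Yao [2] studied the CMP for $f\in\mathcal F_L(C)$ jointly with a system of variational inequalities, mixed equilibria and fixed point problems. Following Xu [13], they wrote $P_C(I-\theta_n\nabla f)=s_nI+(1-s_n)T_n$ and iterated
$$x_{n+1}=s_n\gamma Qx_n+\beta_nx_n+((1-\beta_n)I-s_nV)T_ny_n,\tag{1.2}$$
where $y_n$ is produced from $x_n$ by the other constraints. Under conditions on the parameters, and assuming $\|x_n-y_n\|\to0$, they obtained strong and weak convergence theorems without rates.

The point $y_n$ need not lie in $C$, so (1.2) treats $f$ as if it were given on $H$. The averaged mapping approach hardly distinguishes these two settings, since $\nabla f$ is $1/L$-inverse-strongly monotone on any open convex domain [12]. We show that the distinction changes the best rate at which the CMP can be solved.

A *deterministic method with $N$ queries* knows $C,L,R$ and a point $u_0\in C$ within distance $R$ of a minimizer. It chooses $N$ points of $C$ one after another, receives the values of $f$ and $\nabla f$ at each, and returns a point $\hat x\in C$. All other computations, including projections, are free. Put
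$$\mathcal E_N:=\sup_{H,C,u_0,L,R}\ \inf_{\text{methods}}\ \sup_f\ \frac{f(\hat x)-f^*}{LR^2},$$
where $f\in\mathcal F_L(C)$ has a minimizer within distance $R$ of $u_0$. Define $\mathcal E_N^{\rm glob}$ in the same way, allowing only restrictions to $C$ of functions in $\mathcal F_L(H)$. The problem of [2] contains the CMP, so $\mathcal E_N$ limits every deterministic improvement of (1.2) that evaluates $f$ only where it is given.

In 2005, Nesterov [11] gave an accelerated method with queries in $C$; see also Auslender and Teboulle [1]. Its analysis uses only (1.1) and yields $\limsup N^2\mathcal E_N\le2$.

In 2016, building on Drori and Teboulle [5], Kim and Fessler [8] halved this constant for $C=H$. Their optimized gradient method has error at most $LR^2/(2\vartheta_N^2)$, where
$$\vartheta_0=1,\qquad \vartheta_i=\tfrac12\Big(1+\sqrt{1+4\vartheta_{i-1}^2}\Big)\ \ (0<i<N),\qquad \vartheta_N=\tfrac12\Big(1+\sqrt{1+8\vartheta_{N-1}^2}\Big),$$
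so that $2\vartheta_N^2\sim N^2$. Drori [3] proved that no deterministic method does better when $C=\mathbf R^n$ and $n\ge N+1$. Jang, Das Gupta and Ryu [7] obtained the same leading constant for composite problems with $f\in\mathcal F_L(H)$, allowing queries outside $C$.

These improvements rest on the inequality
$$f(y)\ge\ell_x(y)+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2 .\tag{1.3}$$
Drori [4] showed that (1.3) can fail for a function given only on a half-plane. He asked for a tight complexity bound for functions on a constraint set, and whether it differs significantly from the unconstrained bound. The best earlier results known to us place the leading constant between $1$ and $2$.

We prove that
$$1.17\le\liminf_{N\to\infty}N^2\mathcal E_N\le\limsup_{N\to\infty}N^2\mathcal E_N\le\frac{10}{9(1-e^{-5/2})^2}<1.319,\tag{1.4}$$
whereas
$$\lim_{N\to\infty}N^2\mathcal E_N^{\rm glob}=1.\tag{1.5}$$
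Thus, under the hypothesis on $f$ made in [2], no deterministic method attains the constant of Kim and Fessler, and Nesterov's constant is not optimal either. By (1.5), the restriction to feasible queries does not by itself cause the loss. Section 3 contains the lower bound, which is the main result, and Section 4 contains the upper bounds.

## 2. Preliminaries

We begin with four known facts.

**Proposition 2.1.** *Let $z\in C$, $g\in H$, $a>0$, $z^+=P_C(z-ag)$ and $G=(z-z^+)/a$. Then*
$$\langle g-G,z^+-u\rangle\le0,\quad\forall u\in C.$$
*In particular, $\langle g,G\rangle\ge\|G\|^2$.*

This is the variational characterization of $P_C$. The last assertion is the case $u=z$.

**Lemma 2.2** (cf. [4, 12])**.** *Let $X\subset\mathbf R^n$ be convex with nonempty interior. Suppose that $\nabla f$ is continuous on $X$ and that (1.1) holds on $X$ with $L=1$. Then*
$$\langle\nabla f(y)-\nabla f(x),y-x\rangle\ge\|\nabla f(y)-\nabla f(x)\|^2,\quad\forall x,y\in X.$$

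*Proof.* Let $\delta=\nabla f(y)-\nabla f(x)$. If $x$ and $y$ are close to a given interior point, then $x+\delta$ and $y-\delta$ lie in $X$. By (1.1),
$$(\ell_y-\ell_x)(x+\delta)\le\tfrac12\|\delta\|^2,\qquad(\ell_x-\ell_y)(y-\delta)\le\tfrac12\|\delta\|^2.$$
Adding gives the assertion for such pairs, which says that $2\nabla f-I$ is locally nonexpansive in the interior. Subdivision of segments and continuity show that it is nonexpansive on $X$. □

**Lemma 2.3** (Schwarz)**.** *A continuous function $\varphi$ on an interval is convex if, at every interior point $s$,*
$$\liminf_{h\to0}h^{-2}\big(\varphi(s+h)+\varphi(s-h)-2\varphi(s)\big)\ge0.$$

*Proof.* Otherwise, for small $\delta>0$, the function $\varphi(s)+\delta s^2$ minus some affine function has an interior local maximum. The hypothesis fails at that point. □

**Lemma 2.4.** *Let $f\in\mathcal F_L(C)$ have a minimizer $x^*$. Let $u_0\in C$ and $u_{i+1}=P_C(u_i-\nabla f(u_i)/L)$. Then, for $n\ge1$,*
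$$\|u_n-x^*\|\le\|u_0-x^*\|,\qquad f(u_n)-f^*\le\frac{L\|u_0-x^*\|^2}{2n}.$$

*Proof.* Proposition 2.1 and (1.1) give $f(u_{i+1})-f(u)\le\frac L2(\|u_i-u\|^2-\|u_{i+1}-u\|^2)$ for $u\in C$. Taking $u=u_i$ shows that the values decrease. Taking $u=x^*$ and summing gives both assertions. □

The next lemma is our substitute for (1.3). Estimates obtained by following the gradient along a segment appear in [4] and [9, Proposition 8]. Here the segment is replaced by an arc of a hyperbola. We use two choices of parameters:

* **(a)** $f\in\mathcal F_L(C)$, $\rho=e^{-5/2}$ and $c=2/5$;
* **(b)** $f\in\mathcal F_L(H)$, $\rho=0$ and $c=1/2$.

In both cases put
$$h=1+\rho+2c\rho,\qquad\eta=\tfrac12(1-\rho^2)-c(1-\rho)^2,\qquad\kappa_0=(1-\rho)^2(1+2c).$$

**Lemma 2.5.** *Assume (a) or (b), with $L=1$. Let $x,x',x-u\in C$ and $v\in C-C$, and put*
$$y=\frac{x-\rho x'}{1-\rho}-hu,\qquad\zeta=y+2cv.$$
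*Then $\eta\ge0$ and*
$$\ell_{x'}(\zeta)\le\ell_x(\zeta)+c\|v-u\|^2+\eta\|u\|^2.\tag{2.1}$$

*Proof.* In case (b) we have $\eta=0$ and $\zeta-x=v-u$. So (2.1) follows from $\ell_{x'}(\zeta)\le f(\zeta)\le\ell_x(\zeta)+\frac12\|\zeta-x\|^2$.

In case (a), take a polytope $X\subset C$ that contains $x,x',x-u$ and two points whose difference is $v$. Work in its affine hull, replacing $\nabla f$ by its component parallel to that hull. This does not change (2.1), and Lemma 2.2 applies.

Put $T=1/c$, so that $\rho=e^{-T}$, and let
$$\xi(s)=y+(2c\rho+e^{-s})u+e^s\big(x-y-(2c\rho+1)u\big),\quad0\le s\le T.$$
Then $\xi(0)=x$ and $\xi(T)=x'$. Writing $e^s=1-\lambda+\lambda/\rho$ with $\lambda\in[0,1]$, we obtain
$$\xi(s)=(1-\lambda)x+\lambda x'-\tau u,\qquad\tau=1-\lambda+\lambda\rho-e^{-s}.$$
Convexity of $t\mapsto1/t$ gives $\tau\ge0$, and $e^{-s}\ge\rho$ gives $\tau\le1-\lambda$. Hence $\xi(s)\in X$.

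The function $g(s)=\nabla f(\xi(s))$ is Lipschitz, and $\langle g',\xi'\rangle\ge\|g'\|^2$ almost everywhere by Lemma 2.2. Therefore, almost everywhere,
$$\begin{aligned}\frac{d}{ds}\ell_{\xi(s)}(\zeta)=\langle g',\zeta-\xi\rangle&\le\langle g',\zeta-\xi+\xi'\rangle-\|g'\|^2\\&\le\tfrac14\|\zeta-\xi+\xi'\|^2\\&=\big\|c(v-u)+\big(c(1-\rho)-e^{-s}\big)u\big\|^2.\end{aligned}$$
On $[0,T]$ the function $c(1-\rho)-e^{-s}$ has integral $0$, and its square has integral $\eta$. Integration gives (2.1). □

## 3. A lower complexity bound for the CMP

We use a resisting oracle in the sense of Nemirovsky and Yudin [10]. As in [3, 6], the hard function is a smoothed maximum that reveals one new coordinate per query.

The new feature is that the maximum is taken over a nonconvex set of gradients. The resulting function is shown to be smooth on a cone of decreasing sequences. It falls by less than $0.855$ per coordinate, where the usual construction falls by $1$. At some points its gradient reveals coordinates too early, so we adjust it after each query to prevent this at the queried point.

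**Theorem 3.1.** *For every sufficiently large $N$ there are a Euclidean space $H$, numbers $L,R>0$ and a polytope $C\subset H$ with the following properties.*

(i) *$C$ has nonempty interior, $0\in C$, and $\|x\|\le R$ for all $x\in C$.*

(ii) *For every deterministic method with $N$ queries in $C$, there is $f\in\mathcal F_L(C)$ for which the output satisfies*
$$f(\hat x)-f^*\ge1.17\,\frac{LR^2}{N^2}.$$

*Proof.* Put $q=1-e^{-7/2}$ and, for $s\in[0,1]$,
$$\phi(s)=\frac{2q}{7(1-qs)},\qquad\beta(s)=\frac12\int_0^s(1-\phi(r))\,dr.$$
Since $\int_0^1\phi=1$, the function $\beta$ is smooth and strictly concave, with $\beta(0)=\beta(1)=0$ and $-5<\beta'<\frac12$. Let $s_0\in(0,1)$ be its maximizer and put $\sigma=s_0/2$. Then $0\le\beta\le\sigma<\frac12$.

Direct integration gives
$$S:=\int_0^1\phi^2=\frac{4q^2}{49(1-q)}=2.54250\ldots,\qquad\int_0^1s\phi(s)^2ds=\frac Sq-\frac27.$$
As $(1-\beta')^2+\beta'^2=\frac12(1+\phi^2)$, it follows that
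$$I_0:=\int_0^1\big((1-\beta')^2+\beta'^2\big)ds=\frac{1+S}2<1.7713,$$
$$I_1:=\int_0^1s\big((1-\beta')^2+\beta'^2-1\big)ds=\frac S{2q}-\frac17-\frac14>0.9179.$$
Consequently
$$tI_0-t^2I_1\le\frac{I_0^2}{4I_1}<d:=0.8546,\quad\forall t\in\mathbf R.\tag{3.1}$$
We have $1/d>1.17$. Fix $\varepsilon>0$ small, then $W>0$ large, and then an integer $K\ge2$ large, so that $D:=K(d+4\varepsilon)$ satisfies
$$\frac{K}{(D+W)(1+1/W)}>1.17.\tag{3.2}$$

The rest of the argument has five steps.

**Step 1.** *For $\theta\ge0$ and $t\in[0,1]$ we construct two functions $b,\psi$ on $[0,1]$.*

Put $\theta^+=t+\varepsilon$. If $t\le\frac12$, let $b=0$ and $\psi(P)=\theta P$.

If $t>\frac12$, put $\chi=\min\{1,4t-2\}$ and define, for $0\le P\le t$,
$$b(P)=\chi t\beta(P/t),\qquad\omega=(1-b')^2+b'^2,$$
$$\psi(P)=\theta P+\int_0^P(P-s)\omega(s)\,ds-\tfrac12(P-b(P))^2-\tfrac12b(P)^2-\theta^+b(P).\tag{3.3}$$
On $[t,1]$ let $b=0$, and continue $\psi$ affinely with slope $\psi'(t-)$.

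Both functions are jointly continuous in $(t,P)$. Moreover,
$$\psi(0)=b(0)=b(t)=0,\qquad0\le b(P)\le\min\{P,\sigma\}.$$
Write $\mu(P)=\theta^+-P+2b(P)$, which is positive on $[0,t]$. For $t>\frac12$, differentiation on $[0,t]$ gives
$$\psi'+P-b+\mu b'=\theta+\int_0^P\omega,\qquad\psi''=-\mu b''\ge0.\tag{3.4}$$
Thus $\psi$ is convex. On $[0,\sigma]$ we have $P/t\le s_0$, so $0\le b'\le\frac12$ and $\omega\le1$. Hence
$$b'\ge0,\qquad\mu b'\ge0,\qquad\psi'+P-b+\mu b'\le\theta+P\qquad\text{on }[0,\sigma].\tag{3.5}$$
These inequalities are trivial for $t\le\frac12$.

We claim that
$$\psi(1)-\theta+\theta^+\le d+4\varepsilon.\tag{3.6}$$
This is clear for $t\le\frac12$. For $t>\frac12$, use $\psi(1)=\psi(t)+(1-t)\psi'(t)$. By (3.3) and (3.4), the left side of (3.6) equals
$$\Big[t+\int_0^t(1-s)(\omega(s)-1)\,ds\Big]+\varepsilon\big(1-(1-t)\chi\beta'(1)\big).$$
The last term is at most $4\varepsilon$. For fixed $t$, the bracket is convex in $\chi$. It equals $t$ at $\chi=0$ and $tI_0-t^2I_1$ at $\chi=1$. Since $\chi<1$ occurs only for $t<\frac34<d$, (3.6) follows from (3.1).

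**Step 2.** *We show that minimizing under the constraint $b(P)\le Q\le P$ preserves convexity once $\psi$ is added.*

Let $M_n=\{w\in\mathbf R^n:w_1\ge\dots\ge w_n\ge0\}$. Call $U:[0,1]\times M_n\to\mathbf R$ *$\theta$-regular* if it is continuous, jointly convex, and satisfies
$$U(P',w)-U(P,w)\le\int_P^{P'}(w_1+\theta+s)\,ds,\quad0\le P\le P'\le\sigma.\tag{3.7}$$
We allow $n=0$, in which case $w$ is absent and $w_1$ is read as $0$.

Let $U$ be $\theta^+$-regular. For $(v,w)\in M_{n+1}$ put
$$J(P,Q,v,w)=\tfrac12(P-Q+v)^2+U(Q,w),$$
$$\widetilde U(P,v,w)=\psi(P)+\min_{b(P)\le Q\le P}J(P,Q,v,w).$$
We prove that the minimizing $Q$ is unique and that $\widetilde U$ is $\theta$-regular.

Uniqueness holds because $J$ is strictly convex in $Q$. The substitution
$$Q=b(P)+r(P-b(P)),\qquad r\in[0,1],\tag{3.8}$$
gives a minimization over a fixed compact set, so $\widetilde U$ is continuous. Since $w_1\le v$, the regularity of $U$ yields
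$$J(P,Q',v,w)-J(P,Q,v,w)\le\int_Q^{Q'}(\theta^+-P+2s)\,ds,\quad0\le Q\le Q'\le\sigma.\tag{3.9}$$

To prove convexity, let $X=(P,v,w)$ be an interior point of a segment in the domain. Let $X_\pm=X\pm\delta Z$ lie on that segment, with $Z$ fixed and $\delta\to0$. Denote their first coordinates by $P_\pm$ and their minimizers by $Q_\pm$, and put $\bar Q=\frac12(Q_++Q_-)\le P$.

If $\bar Q\ge b(P)$, then $\bar Q$ is feasible at $X$. Convexity of $J$ and $\psi$ gives $\widetilde U(X_+)+\widetilde U(X_-)-2\widetilde U(X)\ge0$.

If $\bar Q<b(P)$, then $b(P)>0$, so $t>\frac12$ and $0<P<t$. By (3.9), replacing $\bar Q$ with the feasible value $b(P)$ increases $J$ by at most $\mu(P)(b(P)-\bar Q)$. Since $2\bar Q\ge b(P_+)+b(P_-)$, we get
$$\begin{aligned}\widetilde U(X_+)+\widetilde U(X_-)-2\widetilde U(X)\ge{}&\psi(P_+)+\psi(P_-)-2\psi(P)\\&+\mu(P)\big(b(P_+)+b(P_-)-2b(P)\big).\end{aligned}$$
The right side is $o(\delta^2)$, because $\psi''(P)+\mu(P)b''(P)=0$. Lemma 2.3 now shows that $\widetilde U$ is convex.

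To prove (3.7) for $\widetilde U$, let $P\le P'\le\sigma$ and let $Q$ be the minimizer at $(P,v,w)$. For $s\in[P,P']$ the value $Q(s)=\max\{Q,b(s)\}$ is feasible at $(s,v,w)$. Its right derivative is $0$ where $Q(s)>b(s)$, and is $b'(s)\ge0$ elsewhere. By (3.9) and (3.5), the upper right derivative of the continuous function $\psi(s)+J(s,Q(s),v,w)$ is at most
$$\psi'(s)+s-b(s)+v+\mu(s)b'(s)\le v+\theta+s.$$
Integrating over $[P,P']$ proves (3.7).

We also record a consequence. Take $n=0$, $U(Q)=\theta^+Q$ and $v=0$. Then $\widetilde U(\cdot,0)$ is convex and vanishes at $0$. By (3.3), it is at least $\psi(P)+\theta^+b(P)=\theta P+O(P^2)$ as $P\to0$. Hence it is at least $\theta P$ everywhere, that is,
$$\psi(P)+\tfrac12(P-Q)^2+\theta^+Q\ge\theta P\quad\text{whenever }b(P)\le Q\le P.\tag{3.10}$$

**Step 3.** *We construct a function $\Psi$ of $K$ variables.*

Given $t_1,\dots,t_{K-1}\in[0,1]$, put $\theta_1=0$ and $\theta_{j+1}=t_j+\varepsilon$. Let $b_j,\psi_j$ be the functions of Step 1 for $(\theta_j,t_j)$. Call $(P_1,\dots,P_K)$ *admissible* if
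$$P_1=1,\qquad b_j(P_j)\le P_{j+1}\le P_j\quad(1\le j<K).$$
Put $p_j=P_j-P_{j+1}$ for $j<K$ and $p_K=P_K$, so that $p$ is a probability vector. For $w\in M_K$ define
$$E_j=\sum_{i=1}^j\Big(w_ip_i+\tfrac12p_i^2+\psi_i(P_i)\Big)+\theta_{j+1}P_{j+1}\quad(0\le j<K),$$
$$E_K=E_{K-1}+w_Kp_K+\tfrac12p_K^2,\qquad\Psi(w)=-\min E_K,$$
where the minimum is over admissible sequences. By (3.10),
$$E_0=0,\qquad E_j-E_{j-1}\ge w_jp_j\ge0\quad(1\le j\le K).\tag{3.11}$$
We establish three properties.

**(P1)** $\Psi\in\mathcal F_1(M_K)$ and $\|\nabla\Psi\|\le1$.

**(P2)** $\Psi(w)\le-w_K$ on $M_K$, and $\Psi(w)\ge-D$ whenever $w_K\le\varepsilon$.

**(P3)** Let $j<K$, and let $t_1,\dots,t_{j-1}$ and $(w_1,\dots,w_j)\in M_j$ be given, with $w_j\le\varepsilon$. Then $t_j$ can be chosen so that $\Psi(w)$ and $\nabla\Psi(w)$ depend neither on $t_{j+1},\dots,t_{K-1}$ nor on the remaining coordinates of $w\in M_K$. Moreover, $\nabla\Psi(w)$ is supported on the first $j$ coordinates.

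For (P1), start from the $\theta_K$-regular function $\frac12(Q+w_K)^2+\theta_KQ$ and apply Step 2 for $j=K-1,\dots,1$. At $P_1=1$ the resulting function is $\frac12\|w\|^2-\Psi(w)$, which is therefore convex on $M_K$.

Step 2 also shows that each $P_j$ determines the optimal $P_{j+1}$. So the minimizer $p(w)$ is unique, and by (3.8) and compactness it is continuous in $w$. The function $\Psi$ is a maximum of affine functions. Thus it is convex, and $-p(w)$ is a continuous selection of its subgradients, hence its gradient. Inequality (1.1) now holds with $L=1$, and Lemma 2.2 gives (P1).

For (P2), summing (3.11) gives $E_K\ge\langle p,w\rangle\ge w_K$. On the other hand, the sequence $P_1=\dots=P_K=1$ is admissible. For it, (3.6) gives
$$E_K=w_K+\tfrac12+\sum_{j<K}\big(\psi_j(1)-\theta_j+\theta_{j+1}\big)\le w_K+\tfrac12+(K-1)(d+4\varepsilon).$$
This is at most $D$ when $w_K\le\varepsilon$.

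For (P3), take a trial value $t_j=t$ and minimize $E_j$ over admissible $P_1,\dots,P_{j+1}$. Step 2, started from the $\theta_{j+1}$-regular function $\theta_{j+1}Q$, shows that the minimizer is unique. By (3.8) it depends continuously on $t$. The mapping $t\mapsto P_j$ of $[0,1]$ into itself therefore has a fixed point, which we take as $t_j$.

Now $P_j=t_j$, so $b_j(P_j)=0$. Hence $P_{j+1}$ minimizes
$$w_j(t_j-Q)+\tfrac12(t_j-Q)^2+(t_j+\varepsilon)Q$$
over $[0,t_j]$. The derivative of this expression is $\varepsilon-w_j+Q$, so $P_{j+1}=0$.

Extend this minimizer by zeros. For any later parameters and coordinates, the extended sequence is admissible and has $E_K=E_j$. By (3.11), $E_K\ge E_j$ for every admissible sequence. So the extended sequence is the minimizer of $E_K$, and (P3) follows.

**Step 4.** *We define the polytope and a family of objectives on it.*

Put $m=\lceil(N+1)/K\rceil$ and
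$$\gamma_1=\frac1{2(D+W)},\qquad\gamma_{i+1}=\gamma_i-(D+W)\gamma_i^2.$$
This sequence decreases to $0$, and $1/\gamma_{i+1}-1/\gamma_i\to D+W$. Hence
$$i\gamma_i\to1/(D+W).\tag{3.12}$$

Take the rooted tree of depth $K$ in which every vertex that is not a leaf has $\nu=\lceil1/(\varepsilon\gamma_m)\rceil$ children. Let $\Sigma$ be the set of nonnegative vectors $(x_v)$, indexed by the vertices other than the root, such that
$$\sum_{v'\text{ child of }v}x_{v'}\le x_v\quad\text{for every vertex }v,\qquad\text{where }x_{\rm root}:=1.$$
The vector with $x_v=(2\nu)^{-{\rm depth}(v)}$ is an interior point of $\Sigma$. The coordinates at each depth sum to at most $1$, so $\|x\|^2\le K$ on $\Sigma$. Thus (i) holds for
$$C=\Sigma^m,\qquad R^2=mK.$$
We put $L=1+1/W$.

For each $i\le m$, choose a path $v_{i,1},\dots,v_{i,K}$ from a child of the root to a leaf, and a function $\Psi_i$ as in Step 3. For $x=(x^1,\dots,x^m)\in C$ put
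$$w^i(x)=\gamma_i^{-1}\big(x^i_{v_{i,1}},\dots,x^i_{v_{i,K}}\big)\in M_K,\qquad f_i(x)=\gamma_i+\gamma_i^2\Psi_i(w^i(x)),$$
$$f(x)=\max\Big\{\sum_{i=1}^m\Big(\lambda_if_i(x)-\frac W2\gamma_i^2\lambda_i^2\Big):\ \lambda_i\ge0,\ \sum_{i=1}^m\lambda_i=1\Big\}.\tag{3.13}$$
By (P1), $f_i\in\mathcal F_1(C)$ and $\|\nabla f_i\|\le\gamma_i$. The function $f$ is convex, the maximizer $\lambda$ in (3.13) is unique, and $\nabla f=\sum_i\lambda_i\nabla f_i$.

Let $\lambda,\lambda'$ be the maximizers at $x,y\in C$, and put $\Delta=(\sum_i\gamma_i^2(\lambda_i-\lambda_i')^2)^{1/2}$. Adding the two optimality conditions, and using that $f_i$ depends only on the $i$th block, gives
$$W\Delta^2\le\sum_i(\lambda_i-\lambda'_i)(f_i(x)-f_i(y))\le\Delta\|x-y\|.$$
Since the blocks are orthogonal,
$$\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|+\Delta\le L\|x-y\|.$$
Thus $f\in\mathcal F_L(C)$.

By (P2), $f_i\le\gamma_i$ on $C$. Let $x^\sharp\in C$ be the point whose blocks are the indicator vectors of the chosen paths. Then (P2) also gives $f_i(x^\sharp)\le0$ for all $i$, and so
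$$f^*\le f(x^\sharp)\le0.\tag{3.14}$$

**Step 5.** *We choose the paths and parameters in response to the method.*

Regard the output as query number $N+1$, and repeat it until there are $mK$ queries. Label the queries in lexicographic order by $(i,j)$, with $1\le i\le m$ and $1\le j\le K$.

When the query $x$ with label $(i,j)$ arrives, the functions $f_1,\dots,f_{i-1}$ are already fixed. So are the first $j-1$ vertices and parameters of block $i$. Among the children of $v_{i,j-1}$ (of the root, if $j=1$), choose $v_{i,j}$ with
$$x^i_{v_{i,j}}\le1/\nu\le\varepsilon\gamma_i.$$
If $j<K$, choose the parameter $t_j$ of block $i$ by (P3). If $j=K$, the function $f_i$ is now completely fixed. In either case, $f_i(x)$ and $\nabla f_i(x)$ are independent of all later choices.

Whatever those choices are, $w^i_K(x)\le w^i_j(x)\le\varepsilon$. So (P2) gives
$$f_i(x)-W\gamma_i^2\ge\gamma_i-(D+W)\gamma_i^2=\gamma_{i+1}.\tag{3.15}$$
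If the maximizer in (3.13) had $\lambda_l>0$ for some $l>i$, its optimality would imply
$$\gamma_l>f_l(x)-W\gamma_l^2\lambda_l\ge f_i(x)-W\gamma_i^2\lambda_i\ge\gamma_{i+1},$$
which is impossible. Therefore $f(x)$ and $\nabla f(x)$ are also independent of all later choices, and we return them to the method.

At the end we have a single $f\in\mathcal F_L(C)$ that agrees with every answer. By (3.13) and (3.15), $f(\hat x)\ge\gamma_{m+1}$. Together with (3.12) and (3.14), this yields
$$N^2\,\frac{f(\hat x)-f^*}{LR^2}\ge\frac{N^2\gamma_{m+1}}{(1+1/W)mK}\longrightarrow\frac K{(D+W)(1+1/W)}\quad(N\to\infty).$$
The middle expression does not depend on the method, and its limit exceeds $1.17$ by (3.2). □

**Remark 3.2.** The ordering of the coordinates is what gives (3.9). The tree enforces that ordering along every path, while giving no information about which path is used. The dimension of $H$ is polynomial in $N$, because $K$ is fixed and $\nu=O(N)$.

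**Remark 3.3.** The bound persists if $f$ must be convex and $L$-smooth on some open convex neighborhood of the feasible set, which matches the open domains of [4]. Take an interior point $e$ of $C$, replace $C$ by $(1-\delta)C+\delta e\subset\operatorname{int}C$, and start at $\delta e$. The same answers can be given, and (3.14) becomes $f^*\le\delta\gamma_1$. It suffices to take $\delta=N^{-2}$.

## 4. Upper complexity bounds for the CMP

We now show that the constant in Theorem 3.1 cannot be raised to $1.319$. The method has the three-sequence form of [1], with a correction term in the averaged sequence.

Take the parameters of case (a) or (b) from Section 2. Then $\kappa_0=1.5166\ldots$ or $\kappa_0=2$, respectively. Given $\kappa\in(\frac32,\kappa_0)$ and an integer $k_0\ge2$, put $B_k=\kappa(k+k_0)^2/4$ for $k\ge-1$. For $k\ge0$ define $A_k,a_k,\bar a_k,r_k$ by
$$\frac{1-\rho}{A_k}=\frac1{B_{k-1}}-\frac\rho{B_k},\qquad a_k=A_{k+1}-A_k,$$
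$$\bar a_k=B_k-A_k,\qquad r_k=a_k\bar a_k-(1-\rho)hB_k.$$

**Theorem 4.1.** *Assume (a) or (b), and let $x^*$ minimize $f$ over $C$. Let $\kappa\in(\frac32,\kappa_0)$, and let $k_0$ be sufficiently large, depending only on $\kappa$ and the case. Starting from $x_0=y_0=z_0\in C$, generate*
$$\begin{cases}x_k=(A_ky_k+\bar a_kz_k)/B_k,\\ z_{k+1}=P_C\big(z_k-\frac{a_k}L\nabla f(x_k)\big),\qquad G_k=(z_k-z_{k+1})/a_k,\\ y_{k+1}=(A_ky_k+a_kz_{k+1}+r_kG_k)/A_{k+1},\qquad\forall k\ge0.\end{cases}\tag{4.1}$$
*Then $x_k,y_k,z_k\in C$, and the points $\hat x_k=P_C(x_k-\nabla f(x_k)/L)$ satisfy*
$$f(\hat x_k)-f^*\le\frac{2L\|x_0-x^*\|^2+8A_0(f(x_0)-f^*)}{\kappa(k+k_0)^2},\quad\forall k\ge0.\tag{4.2}$$

*Proof.* We may assume that $L=1$ and $f^*=0$. Write $g_k=\nabla f(x_k)$ and $\ell_k=\ell_{x_k}$.

**Step 1.** *For large $k_0$ and all $k\ge0$,*
$$a_k,\bar a_k\ge1,\qquad a_k\bar a_k\ge B_k,\qquad B_k\le\bar a_k^2\le B_k+2cA_k,\tag{4.3}$$
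$$0\le r_k\le\min\big\{2cA_k,\ \tfrac12a_k^2-ca_k-\eta A_{k+1}\big\}.\tag{4.4}$$

Indeed, with $n=k+k_0$ we have $A_k=\frac\kappa4\big(n^2-\frac{2n}{1-\rho}\big)+O(1)$. Hence, as $n\to\infty$,
$$\frac{A_k}{B_k}\to1,\qquad\frac{a_k^2}{B_k}\to\kappa,\qquad\frac{\bar a_k}{a_k}\to\frac1{1-\rho},\qquad\frac{r_k}{B_k}\to r(\kappa):=\frac\kappa{1-\rho}-(1-\rho)h.$$
Since $1<\kappa<(1-\rho)^2(1+2c)$, we obtain (4.3).

Next, $r(\kappa)>0$ because $h<\frac32$. A calculation gives
$$r(\kappa_0)=2c(1-\rho)^2-\rho(1-\rho)=\tfrac12\kappa_0-\eta\le2c.$$
The function $r$ has slope greater than $\frac12$, so $r(\kappa)<\min\{2c,\frac12\kappa-\eta\}$. This proves (4.4).

**Step 2.** *We check feasibility and apply Lemma 2.5.*

Since $0\le r_k\le a_k^2$, the point $y_{k+1}$ is a convex combination of $y_k,z_k,z_{k+1}$. So all the iterates lie in $C$. Since $a_k\bar a_k\ge B_k$, the point $x_k-G_k$ is also a convex combination of these three points.

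Put $V_k=A_k(z_k-y_k)$. Then (4.1) gives
$$x_k=z_k-V_k/B_k,\qquad V_{k+1}=V_k-B_k\big(a_k-(1-\rho)h\big)G_k.$$
Hence $x_k=z_{k+1}-V_{k+1}/B_k+(1-\rho)hG_k$. The definition of $A_{k+1}$ now yields
$$x_k-\rho x_{k+1}=(1-\rho)(y_{k+1}+hG_k).$$

Let $v\in z_{k+1}-C$. By Proposition 2.1, $\langle g_k-G_k,v\rangle\le0$. Lemma 2.5 with $x=x_k$, $x'=x_{k+1}$ and $u=G_k$ therefore gives
$$\begin{aligned}\ell_{k+1}(y_{k+1}+2cv)-c\|v\|^2&\le\ell_k(y_{k+1})+2c\langle g_k-G_k,v\rangle+(c+\eta)\|G_k\|^2\\&\le\ell_k(y_{k+1})+(c+\eta)\|G_k\|^2.\end{aligned}\tag{4.5}$$

**Step 3.** *The following quantity is nonincreasing:*
$$\Phi_k=\tfrac12\|z_k-x^*\|^2+A_k\sup_{v\in z_k-C}\big\{\ell_k(y_k+2cv)-c\|v\|^2\big\}.$$

For $v\in x_0-C$, (1.1) gives $0\le f(x_0)-\langle g_0,v\rangle+\frac12\|v\|^2$. Therefore
$$\Phi_0\le\tfrac12\|x_0-x^*\|^2+(1+2c)A_0f(x_0).\tag{4.6}$$

Let $a\ge1$ and $r\le2cA_k$ be arbitrary, and put
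$$z^+=P_C(z_k-ag_k),\qquad G=\frac{z_k-z^+}a,\qquad y^+=\frac{A_ky_k+az^++rG}{A_k+a}.$$
Then $G\in z_k-C$, and
$$(A_k+a)\ell_k(y^+)=A_k\ell_k(y_k+2cG)+a\ell_k(z^+)-(2cA_k-r)\langle g_k,G\rangle.$$
Proposition 2.1 gives $\langle g_k,G\rangle\ge\|G\|^2$. Together with $\ell_k(x^*)\le0$, it also gives
$$a\ell_k(z^+)\le a\langle G,z^+-x^*\rangle=\tfrac12\|z_k-x^*\|^2-\tfrac12\|z^+-x^*\|^2-\tfrac12a^2\|G\|^2.$$
Combining these relations, we get
$$(A_k+a)\ell_k(y^+)+\tfrac12\|z^+-x^*\|^2\le\Phi_k-\bi(cA_k+\tfrac12a^2-r\big)\|G\|^2.\tag{4.7}$$
Take $a=a_k$ and $r=r_k$. Then (4.4), (4.5) and (4.7) yield
$$\Phi_{k+1}\le\Phi_k-\big(\tfrac12a_k^2-ca_k-\eta A_{k+1}-r_k\big)\|G_k\|^2\le\Phi_k.$$

**Step 4.** *We prove (4.2).*

Apply (4.7) again, now with $a=\bar a_k$ and $r=\bar a_k^2-B_k$, as (4.3) permits. Then $y^+=x_k-G$, and $y^+\in C$ because $0\le r\le a^2$. By (4.3), $cA_k+\frac12a^2-r\ge\frac12B_k$. Hence
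$$B_k\big(\ell_k(y^+)+\tfrac12\|y^+-x_k\|^2\big)\le\Phi_k\le\Phi_0.$$
The point $\hat x_k$ minimizes $\ell_k+\frac12\|\cdot-x_k\|^2$ over $C$, so (1.1) gives $B_kf(\hat x_k)\le\Phi_0$. Since $c\le\frac12$, (4.2) follows from (4.6). □

**Corollary 4.2.** *Relations (1.4) and (1.5) hold.*

*Proof.* The lower bounds are Theorem 3.1 and the theorem of Drori [3] stated in Section 1.

For the upper bounds, spend $n=\lceil\sqrt N\rceil$ queries on the iteration of Lemma 2.4, and then start (4.1) at $x_0=u_n$. The point $\hat x_{N-n-1}$ uses $N$ queries in all, each in $C$. By (4.2), its error is at most
$$\frac{(2+4A_0/n)LR^2}{\kappa(N-n)^2}=\Big(\frac2\kappa+o(1)\Big)\frac{LR^2}{N^2},$$
uniformly in $H$, $C$ and $f$. Let $\kappa\uparrow\kappa_0$ in cases (a) and (b). □

**Remark 4.3.** Case (b) is a projected variant of the method of Kim and Fessler [8], and its constant agrees with [7]. We include it so that the two function classes are compared under the same restriction on queries. The new constants are those in (1.4).

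**Remark 4.4.** We have not determined the exact leading constant of $\mathcal E_N$, nor shown that $N^2\mathcal E_N$ converges. The construction in Theorem 3.1 reacts to each query, so it does not extend the bound $1.17$ to randomized methods.
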